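# Beyond Feller's condition: the weak law of large numbers for heavy-tailed negatively superadditive dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Feller's condition $nP(|X|>n^\alpha)\to0$, with $\alpha>1/2$, implies the weak law of large numbers with norming $n^\alpha$ for identically distributed negatively superadditive dependent (NSD) random variables. We ask for which marginal laws some NSD sequence obeys this weak law although the condition fails. Let $P(|X|>t)$ be regularly varying with index $-\beta$, where $0<\beta<1/\alpha$ and $\beta\ne1$, and let $X$ have a density satisfying a mild regularity assumption. We prove that such a sequence exists if and only if the tail imbalance $\eta(t)=\{P(X>t)-P(X<-t)\}/P(|X|>t)$ tends to zero and $\int_T^{T^2}\eta(t)^2\,dt/t\to0$. For $\beta=1$ we obtain the criterion for linear centering. For $\beta<1$ we show that negatively associated sequences are subject to a stricter condition. Consequently, there are marginal laws for which the weak law holds for a stationary NSD sequence but for no negatively associated sequence.

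**Keywords** Negatively superadditive dependent random variables · Negative association · Regular variation · Weak law of large numbers

## 1 Introduction

Consider random variables $X_1,X_2,\dots$, each distributed as $X$, with partial sums $S_n$. For $\alpha>1/2$, we study the weak law of large numbers

$$\frac{S_n-a_n}{n^\alpha}\xrightarrow{P}0,\tag{1.1}$$

where the $a_n$ are constants. For independent summands, suitable constants exist exactly when

$$nP(|X|>n^\alpha)\to0;\tag{1.2}$$

see Feller (1971). We are concerned with the following two kinds of negative dependence.

**Definition 1.1** (Hu 2000) Call $\phi:\mathbb R^n\to\mathbb R$ superadditive if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$ for all $\mathbf x,\mathbf y$. A random vector $\mathbf X$ is negatively superadditive dependent (NSD) if $E\phi(\mathbf X)\le E\phi(\mathbf X^*)$ for every such $\phi$ for which both sides exist. Here $\mathbf X^*$ has independent coordinates and the same marginals as $\mathbf X$.

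**Definition 1.2** (Joag-Dev and Proschan 1983) A random vector is negatively associated (NA) if bounded nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.

A sequence is NSD, or NA, if all its finite sections are. NA implies NSD (Christofides and Vaggelatou 2004), and the converse is false (Hu 2000).

Shen et al. (2015, Theorem 4.1) proved that (1.2) implies (1.1) for NSD sequences, and remarked that this extends the sufficiency half of Feller's theorem. The necessity half does not extend. If $\xi_1,\xi_2,\dots$ are independent copies of a symmetric $X$, then $\xi_1,-\xi_1,\xi_2,-\xi_2,\dots$ is NA and has tight partial sums, however heavy the tails are. This suggests the question treated here.

> When (1.2) fails, for which laws of $X$ does some NSD sequence still satisfy (1.1)?

The work on Feller's theorem under negative dependence that we know of stays within tail conditions of the type (1.2). Kruglov (2011) treated NA sequences, Naderi et al. (2020) treated maximal weighted NSD sums, and Thành (2023) weakened the assumption of identical distribution. Berkes et al. (2026) found necessary and sufficient conditions for exchangeable sequences.

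Cancellation with prescribed marginals has been studied mainly without a dependence constraint. Wang and Wang (2015) showed that every integrable law is the marginal of a sequence with tight centered sums. Puccetti et al. (2019) showed that $n\ge3$ standard Cauchy variables can add up to a nonzero constant. Koike et al. (2024) studied finite vectors that have a constant sum and are also negatively dependent.

We answer the question for regularly varying tails, under a regularity assumption on the density, and with linear centering when the tail index is one. The answer is a square integrability condition on the imbalance of the two tails (Theorem 4.2). As an illustration, let $X$ have a density $f$ with

$$f(\pm x)=\text{const}\cdot x^{-1-\beta}\{1\pm(\log x)^{-\theta}\},\qquad x\ge3,\tag{1.3}$$

where $\theta>0$ and $0<\beta<1/\alpha$. We prove the following.

- If $\beta\ne1$, some NSD sequence satisfies (1.1) if and only if $\theta>1/2$.
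- If $\beta=1$, some NSD sequence satisfies (1.1) with $a_n$ linear in $n$ if and only if $\theta>3/2$.
- If $\beta<1$ and $\theta<1$, no NA sequence satisfies (1.1).

Thus the weak law separates NSD from NA at the level of marginal distributions.

Section 2 collects some lemmas. Section 3 proves the necessary condition, and Sect. 4 gives the matching construction and the criterion. Section 5 deals with NA sequences.

The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$ or $t$. We write $\mathbf 1$ for an indicator, $E[Y;A]=EY\mathbf 1_A$, $I_k=(2^k,2^{k+1}]$, and $x^{(t)}=\max\{-t,\min(x,t)\}$. Further,

$$H(t)=P(|X|>t),\qquad \Delta(t)=P(X>t)-P(X<-t),\qquad \eta(t)=\frac{\Delta(t)}{H(t)},$$

$$m(t)=EX^{(t)}=\int_0^t\Delta(s)\,ds,\qquad \sigma^2(t)=E\big(X^{(t)}\big)^2,\qquad \chi_c(t)=\frac{m(t)-c}{tH(t)}.$$

## 2 Preliminaries

The first two lemmas are standard; see Hu (2000) and Shen et al. (2015, Lemmas 2.1 and 2.2). In verifying Definition 1.1 it suffices to consider bounded $\phi$ (Müller and Scarsini 2000).

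**Lemma 2.1** *The NSD property is preserved by taking subvectors, permuting coordinates, changing all signs, applying nondecreasing functions to the coordinates, joining independent NSD vectors, and mixing NSD laws that have the same marginals. A pair $(V,V')$ is NSD if and only if $P(V>s,V'>t)\le P(V>s)P(V'>t)$ for all $s,t$.*

**Lemma 2.2** (Rosenthal-type inequality, $p=2$) *If $\zeta_1,\dots,\zeta_N$ are NSD, centered and square integrable, then $\operatorname{Var}\sum_i\zeta_i\le\sum_iE\zeta_i^2$ and $E\max_{k\le N}(\sum_{i\le k}\zeta_i)^2\le C\sum_iE\zeta_i^2$, with $C$ absolute.*

The next lemma compares maxima with the independent case, in the manner of Shao (2000) and Hu (2000).

**Lemma 2.3** *Let $X_0,\dots,X_N$ be NSD and identically distributed. Let $\zeta_i=g(X_i)$, with $g$ bounded and nondecreasing and $\operatorname{Var}\zeta_i\le\sigma^2$. Put $M=\max_{0\le k\le N}\sum_{i=1}^k\zeta_i$.*

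(i) *If $E\zeta_i\le-\kappa<0$, then $E[M;X_0>x]\le P(X_0>x)\,\sigma^2/(2\kappa)$.*

(ii) *If $E\zeta_i=0$, $\zeta_i\le t/7$ and $N\sigma^2\le C_1\lambda t^2$ with $0<\lambda\le1/2$, then $E\{(M-3t/8)^+\}^2\le Ct^2\lambda^{21/8}$, where $C$ depends only on $C_1$.*

*Proof* For $k\le k'$ we have

$$\sum_{i\le k}x_i+\sum_{i\le k'}y_i\le\sum_{i\le k}(x_i\wedge y_i)+\sum_{i\le k'}(x_i\vee y_i).$$

Hence $M$ is a nonnegative, nondecreasing, superadditive function of the $X_i$. The same is then true of $M\mathbf 1\{X_0>x\}$ and $\{(M-3t/8)^+\}^2$. We may therefore assume independence.

Part (i) is now the bound $EM\le\sigma^2/(2\kappa)$ of Kingman (1962). For (ii), choose $h$ with $\exp(ht/7)=1/\lambda$. Bennett's estimate gives $E\exp(h\zeta_i)\le\exp\{49\sigma^2/(\lambda t^2)\}$. Doob's inequality then yields $P(M>y)\le C\lambda^{7y/t}$, and we integrate this bound over $y>3t/8$. □

The following assumption is in force in the rest of the paper.

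**(A)** $\alpha>1/2$, $H$ is regularly varying with index $-\beta<0$, and $\liminf_n nH(n^\alpha)>0$.

It implies $\beta\le1/\alpha<2$, and its last part is automatic when $\alpha\beta<1$. By the theorems of Karamata and Potter (Bingham et al. 1987), for $t,u\ge1$ and each fixed $\delta>0$,

$$t^2H(t)\le\sigma^2(t)\le Ct^2H(t),\qquad C^{-1}u^{-\beta-\delta}\le\frac{H(ut)}{H(t)}\le Cu^{-\beta+\delta}.\tag{2.1}$$

Put $q_n=\inf\{t:H(t)\le1/n\}$ and $J_n=\{t:n^\alpha\le t\le q_n\}$. These are the scales between the norming and the size of the largest of $n$ independent terms.

**Definition 2.1** A bounded measurable function $h$ on $[1,\infty)$ is *negligible* if

$$\lim_{t\to\infty}h(t)=0\qquad\text{and}\qquad\lim_{n\to\infty}\int_{J_n}h(t)^2\,\frac{dt}t=0.$$

When $\alpha\beta<1$, $\log q_n/\log n^\alpha$ tends to a finite limit greater than one. The second condition is then equivalent to $\int_T^{T^2}h(t)^2\,dt/t\to0$, which does not involve $\alpha$.

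**Lemma 2.4** *Sums and dilations of negligible functions are negligible, and so is $t^{-\delta}$ for $\delta>0$. If $\eta$ is negligible, then $\chi_c$ is negligible for every $c$ when $\beta<1$, and for $c=EX$ when $\beta>1$.*

*Proof* Only the claims about dilations and $\chi_c$ need proof. Extend $h$ by zero on $(0,1)$. For $u>0$,

$$\int_{J_n}h(ut)^2\frac{dt}t\le\int_{J_n}h(t)^2\frac{dt}t+|\log u|\sup_{t\ge(u\wedge1)n^\alpha}h(t)^2.$$

So dilations are negligible. By Minkowski's inequality and dominated convergence, the function

$$h^\#(t)=\int_0^\infty|h(ut)|\min(u,1/u)^\delta\,\frac{du}u$$

is negligible as well. Now use $m(t)=\int_0^t\eta H$ when $\beta<1$, and $m(t)-EX=-\int_t^\infty\eta H$ when $\beta>1$. In both cases (2.1) gives $|\chi_c(t)|\le C\{\eta^\#(t)+t^{-\delta}\}$ for some $\delta>0$. □

## 3 A necessary condition for the weak law

No density is assumed in this section.

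**Theorem 3.1** *Assume* (A), *and let $\{X_n\}$ be an NSD sequence, distributed as $X$, that satisfies* (1.1). *Then*

$$\bar\eta(t)=\frac1{tH(t)}\int_t^{2t}\Delta(s)\,ds$$

*is negligible. If $a_n=cn$, then $\chi_c$ is also negligible.*

*Proof* Fix $0<\varepsilon\le0.01$; the constants below do not depend on $\varepsilon$. Put $Y_0=a_0=0$, $Y_i=S_i-a_i$ and $b=\varepsilon n^\alpha$. For large $n$, we have $P(|Y_i|>b)\le\varepsilon$ for all $i\le n$.

On the event $\Omega_0=\{|Y_n|\le b\}$, the times at which $|Y_i|\le b$ cut $\{1,\dots,n\}$ into intervals $e=(r,s]$, which we call *pieces*. Off $\Omega_0$ there are no pieces. A piece contains $|e|-1$ times at which $|Y_i|>b$, so $E\sum_{|e|\ge2}|e|\le2\varepsilon n$. For $l\ge1$ and $j\in\mathbb Z$, define

$$\pi_l=\frac1nE\sum_{2^l\le|e|<2^{l+1}}|e|,\qquad \pi_j'=\frac1nE\sum_{|e|\ge2}|e|\Big(\mathbf 1\{\max_{i\in e}X_i\in I_j\}+\mathbf 1\{\max_{i\in e}(-X_i)\in I_j\}\Big).$$

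Then

$$\sum_l\pi_l\le2\varepsilon,\qquad\sum_j\pi'_j\le4\varepsilon.\tag{3.1}$$

*Step 1: an identity.* Let $t\in J_n^*=[n^\alpha,4\max(q_n,n^\alpha)]$, and write $m,\sigma,H$ for the values at $t$. Put $\tau(t)=10^{-4}t^2/\sigma^2(t)$, which is nondecreasing in $t$. Let $\tau$ be either $\tau(t)$ or $\tau(t/2)$. By (A) and (2.1), for large $n$,

$$\tau\ge1,\quad b\le0.01t,\quad |m|\le\sigma\le\sigma\sqrt\tau\le0.01t,\quad C^{-1}\le\tau H\le10^{-4},\quad nH\ge C^{-1}.\tag{3.2}$$

Put $\xi_i=X_i^{(t)}-m$. For any interval $e=(r,s]$, put $d_e=|e|m-(a_s-a_r)$ and

$$T_e=\sum_{i\in e}\big(X_i^{(t)}-X_i\big)=\sum_{i\in e}\xi_i+d_e-(Y_s-Y_r).\tag{3.3}$$

Call a piece *short* if $|e|\le\tau$, and *long* otherwise. Summing (3.3) over the pieces gives, on $\Omega_0$,

$$\sum_{e\text{ short}}d_e=Y_n-\sum_{i\le n}\xi_i+\sum_{e\text{ short}}T_e+\sum_{e\text{ long}}(T_e-d_e).\tag{3.4}$$

Let $w_i$ be the probability that $i$ lies in a short piece. Then $\sum w_i\ge(1-3\varepsilon)n\ge n/2$. The expectation of the left side of (3.4) is $(m-\bar a_\tau)\sum w_i$, where

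$$\bar a_\tau=\frac{\sum w_i(a_i-a_{i-1})}{\sum w_i}.$$

This number depends on $t$ only through $\tau$. Since $E\sum\xi_i=0$, Lemma 2.2 shows that the first two terms on the right of (3.4) contribute at most $b+\sigma\sqrt{\varepsilon n}$ to the expectation on $\Omega_0$.

Now let $e=(r,s]$ be a fixed interval with $|e|\le\tau$. With positive probability, we have simultaneously $|Y_r|,|Y_s|\le b$, $\max_e|X_i|\le t$ and $|\sum_e\xi_i|\le2\sigma\sqrt{|e|}$. On that event $T_e=0$. Hence the deterministic quantity $d_e$ satisfies $|d_e|\le2b+2\sigma\sqrt{|e|}$, and every short piece satisfies

$$T_e\le\sum_{i\in e}\xi_i+4b+2\sigma\sqrt{|e|}.\tag{3.5}$$

The bound on $d_e$ also shows that $|X_s|\le4b+3\sigma<t$ on a piece of length one. Moreover, $T_e\le0$ unless some $v\in e$ has $X_v<-t$. Among short pieces, we therefore need only consider those with $|e|\ge2$ that contain such a $v$.

*Step 2: short pieces with a large positive term.* Suppose the largest term $X_u$ of such a piece exceeds $t/10$ and lies in $I_j$. Then $2^j>t/20$ and $\xi_u+\xi_v\le2\sigma$. For $\kappa>0$ put

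$$\zeta_i=\max(\xi_i,-\sigma^2/\kappa)-2\kappa.$$

The inequality $(x-h)^+\le x^2/(4h)$ gives $E\zeta_i\le-\kappa$, and clearly $\operatorname{Var}\zeta_i\le\sigma^2$.

Let $K_u$ be the sum of the two maxima of partial sums of the $\zeta_i$, taken forward from $u+1$ and backward from $u-1$ within $[1,n]$. Empty sums are allowed. Then

$$\sum_{i\in e\setminus\{u,v\}}\xi_i\le K_u+2\kappa|e|+\sigma^2/\kappa.$$

By (3.5) and $4\sigma\sqrt{|e|}\le2\kappa|e|+2\sigma^2/\kappa$, it follows that

$$T_e\le4b+3\sigma^2/\kappa+K_u+4\kappa|e|.$$

Different pieces have different $u$. By Lemma 2.3(i), the expected contribution of the pieces with a given $j$ is at most

$$nH(2^j)(4b+4\sigma^2/\kappa)+4\kappa n\pi'_j.$$

Minimize over $\kappa$, sum over $j$, and use (2.1). The total is at most

$$CntH\Big\{\frac bt+\sum_{2^j>t/20}\Big(\frac{\pi_j'H(2^j)}{H}\Big)^{1/2}\Big\}.\tag{3.6}$$

*Step 3: the remaining pieces.* Consider pieces with $2^l\le|e|<2^{l+1}$, and put $\lambda_l=2^lH$. Suppose the contribution of each such piece is at most $V_w$ for every $w\in e$, where $V_w\ge0$ and $EV_w^2\le v_l^2$. Each piece contains one or two multiples of $2^l$. Applying the Cauchy–Schwarz inequality over these multiples bounds the expected total by

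$$(2n2^{-l}\pi_l)^{1/2}(n2^{-l})^{1/2}v_l=\sqrt2\,nH\sqrt{\pi_l}\,\frac{v_l}{\lambda_l}.\tag{3.7}$$

For a long piece, $T_e-d_e\le\sum_e\xi_i+2b$ and $\lambda_l\ge C^{-1}$. Take for $V_w$ the sum of $2b$ and the largest value of $|\sum\xi_i|$ over intervals of length less than $2^{l+1}$ that contain $w$. Lemma 2.2 and (2.1) give $v_l\le Ct\lambda_l^{1/2}$.

It remains to treat short pieces in which all terms are at most $t/10$. Put $\zeta_i=\xi_i^{(t/8)}-E\xi_i^{(t/8)}$. Since $|E\xi_i^{(t/8)}|\le2\sigma^2/t$, we have $\zeta_i\le t/7$ and $\tau|E\xi_i^{(t/8)}|\le0.0002t$.

On such a piece, $\xi_i\le\xi_i^{(t/8)}$ for all $i$, and $\xi_v\le\xi_v^{(t/8)}-0.865t$. Hence (3.2) and (3.5) give

$$T_e\le\sum_{i\in e}\zeta_i-\frac{3t}4\le(M'-3t/8)^++(M''-3t/8)^+.$$

Here $M'$ and $M''$ are the maxima of partial sums of at most $2^{l+1}$ of the $\zeta_i$, taken forward from $w$ and backward from $w-1$. Lemma 2.3(ii) gives $v_l\le Ct\lambda_l^{21/16}$.

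In both cases (3.7) is at most $CntH\sqrt{\pi_l}\,\omega(\lambda_l)$, where $\omega(x)=\min(x,1/x)^{1/4}$.

*Step 4: integration over the scales.* Steps 1–3 bound $m-\bar a_\tau$ from above. Changing the signs of all $X_i$ and $a_i$ leaves the pieces unchanged and gives the same bound from below. Thus $|m(t)-\bar a_\tau|\le CtH(t)R_n(t)$, where

$$R_n(t)=\frac bt+\Big(\frac{\varepsilon}{nH(t)}\Big)^{1/2}+\sum_{2^j>t/20}\Big(\frac{\pi'_jH(2^j)}{H(t)}\Big)^{1/2}+\sum_l\sqrt{\pi_l}\,\omega\big(2^lH(t)\big).$$

By the Cauchy–Schwarz inequality and (2.1),

$$R_n(t)^2\le C\Big\{\frac{b^2}{t^2}+\frac{\varepsilon}{nH(t)}+\sum_{2^j>t/20}\pi_j'\Big(\frac{H(2^j)}{H(t)}\Big)^{1/2}+\sum_l\pi_l\,\omega\big(2^lH(t)\big)\Big\}.$$

By (2.1), the coefficients of $\varepsilon$, $\pi_j'$ and $\pi_l$ are uniformly bounded on $J_n^*$, and so are their integrals against $dt/t$. Hence (3.1) yields

$$\sup_{J_n^*}R_n^2+\int_{J_n^*}R_n(t)^2\frac{dt}t\le C\varepsilon.$$

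Now let $t\in J_n\cup[n^\alpha,2n^\alpha]$. Using $\tau=\tau(t)$ at both $t$ and $2t$ gives $|\bar\eta(t)|\le C\{R_n(t)+R_n(2t)\}$. If $a_n=cn$, then $\bar a_\tau=c$, so $|\chi_c(t)|\le CR_n(t)$. The intervals $[n^\alpha,2n^\alpha]$ cover a half-line and $\varepsilon$ is arbitrary, so both assertions follow. □

## 4 Construction of NSD sequences and the criterion

Pairs $(x,-x)$ cancel, but they produce only symmetric laws. To produce asymmetry we use triples $(x,y,-x-y)$. Triples of this kind appear in Puccetti et al. (2019, Example 2.6), without a dependence constraint.

Informally, NSD forbids two large terms of the same sign from occurring close together more often than under independence. An imbalance $\epsilon$ at scale $t$ needs triples at rate $\epsilon H(t)$, each spread over a time $\epsilon/H(t)$. The partial sum is then displaced for a fraction $\epsilon^2$ of the time. This is the source of the square in the criterion.

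The first lemma places arbitrary triples inside an NSD vector with zero sum. We call a law of $(z,w)\in\mathbb R^2\times\mathbb R^2$ *balanced* if $z_1+z_2=w_1+w_2$ almost surely and the law is invariant under exchanging the indices $1$ and $2$ in both vectors.

**Lemma 4.1** *Let $\Gamma$ be a balanced law on $[0,M]^4$, let $A,A'$ be independent and uniform on $(M,2M]$, and let $0<p\le1/50$. With $\mathbf e_1,\mathbf e_2$ the unit vectors, define $(Z,W)$ by the following mixture.*

| $(Z,W)$ | probability |
|---|---|
| $(A\mathbf e_i,A\mathbf e_i)$ | $p$, for each $i$ |
| $(A\mathbf e_i,A\mathbf e_j)$ | $3p^2$, for each ordered pair $i\ne j$ |
| $((A,A'),(A,A'))$ | $p^2/2$ |
| a draw from $\Gamma$ | $p^2/2$ |
| $(0,0)$ | the remainder |

*Then $(Z,W)$ is balanced, $P(Z\ne W)\le7p^2$, and $(Z_1,Z_2,-W_1,-W_2)$ is NSD.*

*Proof* The first two claims are clear. For $s,t\ge0$,

$$P(Z_1>s,Z_2>t)\le p^2P(A>s)P(A>t)\le P(Z_1>s)P(Z_2>t).$$

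So $Z$ is NSD, and likewise $W$. By Lemma 2.1, it remains to show that $E\phi(Z,-W)\le E\phi(Z,-W')$ for bounded superadditive $\phi$, where $W'$ is an independent copy of $W$. Put

$$\Psi(z,w)=\phi(z,0)+\phi(0,-w)-\phi(0,0)-\phi(z,-w).$$

On $[0,\infty)^4$ this function is nondecreasing, and it vanishes when $z=0$ or $w=0$. In particular it is nonnegative. We must show that $E\Psi(Z,W')\le E\Psi(Z,W)$.

Write $\Psi_{ij}=E\Psi(A\mathbf e_i,A\mathbf e_j)$, $\Psi_*=E\Psi((A,A'),(A,A'))$ and $p'=p+3p^2$. Each of $Z$ and $W'$ is stochastically smaller than a vector that equals $A\mathbf e_i$ with probability $p'$ for each $i$, equals $(A,A')$ with probability $p^2$, and is zero otherwise.

Take two independent vectors of this kind.

- If both have exactly one nonzero entry, replace these two entries by their maximum.
- If both are nonzero and at least one has two nonzero entries, fill any zero entry with a fresh copy of $A$. Then replace both vectors by their coordinatewise maximum.

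These operations increase $\Psi$. The maximum of two independent copies of $A$ has density at most twice that of $A$. Therefore

$$E\Psi(Z,W')\le2p'^2\sum_{i,j}\Psi_{ij}+4(4p'p^2+p^4)\Psi_*.$$

Since $p\le1/50$, we have $2p'^2\le3p^2\le p$ and $16p'p^2+4p^4\le p^2/2$. The right side is thus at most the contribution of the first three rows of the table to $E\Psi(Z,W)$. □

The second lemma represents any signed measure with zero first moment by triples. We write $\|\cdot\|$ for the total variation norm.

**Lemma 4.2** *Let $\mu$ be a signed measure on $(a,4a]$, $a>0$, with $\int x\,d\mu=0$, and let $N\ge\|\mu\|$, $N>0$. There are a balanced law $\Gamma$ on $[0,9a]^4$ and a measure $h$ on $[a,9a]$, with density at most $N/a$, such that on $(0,\infty)$ each $z_i$ has law $(\mu^++h)/(2N)$ and each $w_i$ has law $(\mu^-+h)/(2N)$.*

*Proof* The measures $x\mu^+(dx)$ and $\ell\mu^-(d\ell)$ have equal mass. Let $\Pi(dx,d\ell)$ be a measure having them as marginals. Give the weight $(x\ell)^{-1}\,dy\,\Pi(dx,d\ell)$ to each of the configurations

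$$(z,w)=((x,y),(x+y,0)),\quad a\le y\le a+\ell,$$

$$(z,w)=((\ell+y,0),(\ell,y)),\quad a\le y\le a+x.$$

The total weight is $\int(1/x+1/\ell)\,d\Pi=\|\mu\|$.

Among the entries of $z$, the entry $x$ produces $\mu^+$, while $y$ and $\ell+y$ together sweep out $[a,a+x+\ell]$. Among the entries of $w$, the entry $\ell$ produces $\mu^-$, while $y$ and $x+y$ sweep out the same interval. The common part $h$ has density

$$\int(x\ell)^{-1}\mathbf 1_{[a,a+x+\ell]}\,d\Pi\le\|\mu\|/a.$$

Add the weight $N-\|\mu\|$ at the origin, divide by $N$, and symmetrize in the two indices. □

Let $F_+$ and $F_-$ be the laws of $X$ and $-X$ restricted to $(0,\infty)$. Put $\nu=F_+-F_-$ and $\rho(t)=|\nu|((t,\infty))/H(t)$.

**Theorem 4.1** *Assume* (A), *and suppose that both $F_+$ and $F_-$ dominate the measure $c_0H(x)x^{-1}dx$ on some half-line, for some $c_0>0$. If $\rho$ and $\chi_c$ are negligible, then there is a strictly stationary NSD sequence, distributed as $X$, such that $(S_n-cn)/n^\alpha\xrightarrow{P}0$.*

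*Proof* *Step 1: decomposition into scales.* Let $H_k=H(2^k)$, let $\Lambda_k$ be the uniform law on $I_k$, and put $\tilde\Lambda_k(dx)=x^{-1}\Lambda_k(dx)$. Define

$$\Phi_k=\int_{(0,2^k]}x\,d\nu-c=m(2^k)-c-2^k\Delta(2^k),$$

$$\nu_k=\nu|_{I_k}+\Phi_k\tilde\Lambda_k-\Phi_{k+1}\tilde\Lambda_{k+1}.$$

The measure $\nu_k$ is carried by $(2^k,2^{k+2}]$ and has zero first moment. Also $\|\nu_k\|\le\epsilon_kH_k$, where

$$\epsilon_k=\frac{|\nu|(I_k)+2^{-k}|\Phi_k|+2^{-k-1}|\Phi_{k+1}|}{H_k}+\sqrt{H_k}.$$

For every $t\in I_{k-1}$ we have $\epsilon_k\le C\{\rho(t)+|\chi_c(t)|+\sqrt{H(t)}\}$. Hence, for each fixed $\varepsilon>0$,

$$\epsilon_k\to0,\qquad\sum_{\varepsilon n^\alpha<2^k\le q_n}\epsilon_k^2\to0.\tag{4.1}$$

We shall fix a small $\delta>0$ and then a large $k_0$. For $k\ge k_0$ put

$$p_k=\epsilon_k/\delta,\qquad r_k=8\delta^2H_k/\epsilon_k.$$

Since $r_k\le8\delta^2\sqrt{H_k}$, we may assume that $p_k\le1/50$ and $r_*:=1-\sum_{k\ge k_0}r_k\ge1/2$.

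Apply Lemma 4.2 to $\nu_k$ with $a=2^k$ and $N=\epsilon_kH_k$, obtaining $\Gamma_k$ and $h_k$. Then apply Lemma 4.1 with $M=2^{k+4}$ and $p=p_k$. Call the resulting vector a *$k$-block*. On $(0,\infty)$, the laws of its entries $Z_i$ and $W_i$, multiplied by $r_k/2$, are respectively

$$U_k^\pm=\nu_k^\pm+h_k+4\delta H_k\big(1+\tfrac72p_k\big)\Lambda_{k+4}.$$

Put $U_\pm=\sum_{k\ge k_0}U_k^\pm$. These measures are carried by $(2^{k_0},\infty)$, where

$$U_+-U_-=\nu+\Phi_{k_0}\tilde\Lambda_{k_0},\qquad U_\pm\le\nu^\pm+C\Big(\delta+\sup_{k\ge k_0}\epsilon_k\Big)\frac{H(x)}x\,dx.\tag{4.2}$$

Here $C$ depends only on the law of $X$. Choose $\delta$ and $k_0$ so that the coefficient in (4.2) is at most $c_0/2$. Since $F_\pm-\nu^\pm=F_+\wedge F_-$, we then have $U_\pm\le F_\pm$.

Let $B=2^{k_0+1}$. On $(B,\infty)$ define

$$D=F_+-U_+=F_--U_-\ \ge\ \frac{c_0}2\,\frac{H(x)}x\,dx,$$

and let $D$ vanish elsewhere. Put $\tilde F_\pm=U_\pm+D$. These measures agree with $F_\pm$ on $(B,\infty)$ and are dominated by the restrictions of $F_\pm$ to $(2^{k_0},\infty)$.

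For $s,t\ge0$ and $x=\max(s,t,2^{k_0})$, we have $D((2x,\infty))\ge H(x)/C$, with $C$ independent of $k_0$. Increasing $k_0$, we obtain $\|D\|\le1/4$ and

$$\tilde F_+((s,\infty))\,\tilde F_-((t,\infty))\le H(2^{k_0})H(x)\le D((s\vee t,\infty)).\tag{4.3}$$

*Step 2: an auxiliary sequence.* Give the sites $j\in\mathbb Z$ independent labels, equal to $k\ge k_0$ with probability $r_k$ and to $*$ with probability $r_*$. For each $k$, the sites labelled $k$ can be matched in consecutive pairs in two ways. Choose one of these by a fair coin. Given all this, make the following choices independently.

- To each matched pair $j<j'$ with label $k$, assign a $k$-block $(Z_j,Z_{j'},W_j,W_{j'})$.
- At each site labelled $*$, let $Z_j=W_j$ have law $2D/r_*$ on $(0,\infty)$, with the remaining mass at zero.
- At every site, let $(\tilde X_{2j-1},\tilde X_{2j})$ be $(Z_j,-W_j)$ or $(-W_j,Z_j)$ according to a fair coin.

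On $(0,\infty)$, each $\tilde X_i$ has law $\tilde F_+$ and each $-\tilde X_i$ has law $\tilde F_-$.

We check that this sequence is NSD. Condition on the labels, the matchings and the coins, and replace every block by four independent variables with the same marginals. By Lemma 4.1, applied to one block at a time, this can only increase the expectation of a superadditive function of finitely many $\tilde X_i$.

After the replacement, the conditional law of the pair at site $j$ depends only on the label and the coin at $j$. The pairs are therefore unconditionally independent. It remains to show that one such pair $(V,V')$ is NSD.

The pair is exchangeable, and its entries are never both positive or both negative. For $s,t\ge0$, the label $*$ alone gives

$$P(V>s,V'<-t)\ge D((s\vee t,\infty))\ge P(V>s)P(V'<-t)$$

by (4.3). These facts give the quadrant inequality of Lemma 2.1 for all real thresholds. So $\{\tilde X_i\}$ is NSD.

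The law of the sequence is invariant under shifts by two. Shifting it by $0$ or $1$ according to one more fair coin makes it strictly stationary, and it remains NSD by Lemma 2.1.

*Step 3: its partial sums.* Apart from at most two terms $\tilde X_i$, the sum $\sum_{i=1}^n\tilde X_i$ equals $\sum(Z_j-W_j)$ over an interval of at most $n$ sites. Sites labelled $*$ and complete blocks contribute zero.

For each $k$, only the first and the last site with label $k$ in the interval can be matched outside it. Their joint contribution is at most $2^{k+6}$ in absolute value. It is nonzero with probability at most $14p_k^2\min(1,nr_k)$.

The labels with $2^k\le\varepsilon n^\alpha$ thus contribute at most $2^7\varepsilon n^\alpha$. Since $r_kp_k^2=8\epsilon_kH_k$, the probability that any other label contributes is at most

$$C\sum_{\varepsilon n^\alpha<2^k\le q_n}\epsilon_k^2+Cn\sum_{2^k>q_n}\epsilon_kH_k.$$

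This tends to zero by (4.1), because $n\sum_{2^k>q_n}H_k\le C$. Hence $n^{-\alpha}\sum_{i=1}^n\tilde X_i\xrightarrow{P}0$.

*Step 4: correction of the marginal.* Let $\{X_i'\}$ be independent of everything so far and i.i.d., with the law of $X$ given $|X|\le B$. Put

$$X_i=\begin{cases}\tilde X_i,&|\tilde X_i|>B,\\ X_i',&|\tilde X_i|\le B.\end{cases}$$

This sequence is strictly stationary and has the required marginal. Given $\{X_i'\}$, each $X_i$ is a nondecreasing function of $\tilde X_i$. Replacing $\{\tilde X_i\}$ by an independent sequence with the same marginals makes the $X_i$ independent. So $\{X_i\}$ is NSD.

Finally, $X_i-\tilde X_i=X_i^{(B)}-\tilde X_i^{(B)}$ is a difference of two bounded NSD sequences. By (4.2), its mean is

$$\int_{(0,2^{k_0}]}x\,d\nu-\Phi_{k_0}=c.$$

Lemma 2.2 gives $\sum_{i=1}^n(X_i-\tilde X_i)=cn+O_P(\sqrt n)$. Since $\alpha>1/2$, the theorem follows. □

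The necessary and the sufficient conditions coincide under the following assumption.

**(R)** $X$ has a density $f$, and $f(x)+f(-x)$ is regularly varying with index $-1-\beta$. The ratio $\{f(x)-f(-x)\}/\{f(x)+f(-x)\}$ converges as $x\to\infty$ and is eventually nonnegative or eventually nonpositive.

The requirement on the ratio holds, for example, whenever the ratio is eventually monotone.

**Theorem 4.2** *Assume* (A) *and* (R).

(i) *Let $\beta\ne1$. Some NSD sequence distributed as $X$ satisfies* (1.1), *for some constants $a_n$, if and only if $\eta$ is negligible. One can then take $a_n=cn$, with $c=EX$ if $\beta>1$, and with any prescribed $c$ if $\beta<1$.*

(ii) *Let $c\in\mathbb R$; here $\beta=1$ is allowed. Some NSD sequence distributed as $X$ satisfies* (1.1) *with $a_n=cn$ if and only if $\chi_c$ is negligible.*

*In both cases the sequence can be taken strictly stationary.*

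*Proof* By (R), for large $t$ the function $\Delta$ has one sign, $|\Delta|$ is nonincreasing, and $\rho=|\eta|$. In particular, $|\eta(2t)|\le C|\bar\eta(t)|$. So $\eta$ is negligible whenever $\bar\eta$ is. Theorem 3.1 now gives necessity in both parts.

Conversely, if $\eta$ is negligible and $\beta\ne1$, Lemma 2.4 shows that $\chi_c$ is negligible for the stated values of $c$. If instead $\chi_c$ is assumed negligible, then so is

$$\bar\eta(t)=\frac{2H(2t)}{H(t)}\chi_c(2t)-\chi_c(t),$$

and hence so is $\eta$. In either case both $\rho$ and $\chi_c$ are negligible.

The ratio in (R) has the same limit as $\eta$, namely zero. Karamata's theorem therefore gives $f(\pm x)\sim\beta H(x)/(2x)$, and Theorem 4.1 applies. □

**Corollary 4.1** *Let $X$ have the density* (1.3), *with $\alpha>1/2$ and $0<\beta<1/\alpha$. If $\beta\ne1$, some NSD sequence distributed as $X$ satisfies* (1.1) *if and only if $\theta>1/2$. If $\beta=1$, some such sequence satisfies* (1.1) *with $a_n=cn$ for some $c$ if and only if $\theta>3/2$.*

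*Proof* Here $\eta(t)\sim(\log t)^{-\theta}$, which is negligible exactly when $\theta>1/2$. If $\beta=1$, then $tH(t)$ is eventually constant. So $\chi_c\to0$ requires $\theta>1$ and $c=\lim m(t)$. In that case $|\chi_c(t)|\sim(\log t)^{1-\theta}/(\theta-1)$, which is negligible exactly when $\theta>3/2$. □

**Corollary 4.2** *Let $X$ be symmetric stable with index $\beta\le1$. If $\beta<1$, every real number is the limit in probability of $S_n/n$ for some stationary NSD sequence distributed as $X$. If $\beta=1$, zero is the only constant that can be such a limit for an NSD sequence distributed as $X$.*

*Proof* Apply Theorem 4.2(ii) with $\alpha=1$ and $\chi_c(t)=-c/(tH(t))$. □

So the nonzero Cauchy centers of Puccetti et al. (2019) cannot arise as limits of NSD averages.

**Remark 4.1** If $\alpha\beta<1$, neither the criterion nor the construction depends on $\alpha$. Under (R), with $\beta\ne1$, once some NSD sequence satisfies (1.1) for one $\alpha<1/\beta$, a single NSD sequence satisfies it for all $\alpha>1/2$.

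**Remark 4.2** In the classical case $\alpha=\beta=1$, arbitrary centering can be allowed if (R) holds and $tH(t)$ stays between two positive constants. The criterion is then $\eta(t)\to0$. Necessity follows from Theorem 3.1 as above.

For sufficiency, let $Q$ be the quantile function of $X$, and use independent pairs $(Q(U),Q(1-U))$ with $U$ uniform. Tail balance gives $Q(u)+Q(1-u)=o(1/u)$ as $u\to0$. So Feller's theorem applies to the sums of the pairs.

## 5 The weak law for NA random variables

The square in Theorem 4.2 is specific to NSD. Under NA, a displaced partial sum cannot be positively correlated with a later large term, and this leads to a stronger restriction.

**Theorem 5.1** *Assume* (A), *with $\beta<1$ and $\alpha\beta<1$. If an NA sequence distributed as $X$ satisfies* (1.1), *then*

$$\liminf_{t\to\infty}\frac{\log t}{(\log\log t)^2}\,|\chi_0(t)|<\infty.$$

*Proof* Since $\beta<1$, Karamata's and Markov's inequalities give, for $x\ge1$ and every finite index set $I$,

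$$E|X^{(x)}|\le CxH(x),\qquad P\Big(\sum_{i\in I}|X_i|>x\Big)\le C|I|H(x).\tag{5.1}$$

Let $n$ be large, and put $L=\log n$, $\gamma=(\log L)/L$, $b=n^\alpha$, $Y_0=a_0=0$ and $Y_i=S_i-a_i$. Call $i\le n$ *bad* if $|Y_i|>b$. Each $i$ is bad with probability at most $1/8$. A *run* is a maximal interval of bad times in $[1,n]$.

Fix $\alpha\beta<\kappa_1<\kappa_2<1$. The interval $[n^{\kappa_1},n^{\kappa_2}]$ contains at least $1/(C\gamma)$ disjoint intervals of the form $(TL^{-4},TL^4]$ with $T$ an integer. For one of them, the expected number of times in runs whose length lies in that interval is at most $C\gamma n$. Fix this $T$, and put

$$t=q_T,\qquad y=t/L,\qquad N=\lfloor LT\rfloor.$$

Then $TH(t)\to1$, $\log t$ is of order $L$, and $t/b$ exceeds a fixed positive power of $n$.

If $|s-r|H(b)$ is below a small constant, (5.1) shows that $|Y_r|,|Y_s|,|S_s-S_r|\le b$ with positive probability. Hence $|a_s-a_r|\le3b$. Chaining this estimate and using (2.1) gives

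$$|a_s-a_r|\le Cb\{1+NH(b)\}\le y/10,\qquad 0\le r\le s\le n,\quad s-r\le N.\tag{5.2}$$

*Step 1: large increments are rare.* We claim that, for $1\le h\le N$,

$$\sum_{r=0}^{n-h}P(|S_{r+h}-S_r|>y)\le C\gamma n.\tag{5.3}$$

Call $i$ *high* if $|Y_i|>y/3$. By (5.2), the event in (5.3) forces $r$ or $r+h$ to be high.

Suppose a high time $i$ lies in a run of length at most $TL^{-4}$. Then the sum of $|X_j|$ over $i-TL^{-4}<j\le i$ exceeds $y/5$. By (5.1) and (2.1), this has probability at most $CL^{-3}$. Together with the choice of $T$, this shows that the expected number of high times in runs of length at most $TL^4$ is at most $C\gamma n$.

Split $\{0,\dots,n-h\}$ into at most $Cn/M$ intervals $\mathcal B$ of length at most $M=\lceil L^2N\rceil$. For one such interval put

$$K=\sum_{r\in\mathcal B}\mathbf 1\{S_{r+h}-S_r>y\}.$$

By NA, terms at distance at least $h$ have nonpositive covariance, so $\operatorname{Var}K\le2MN$. Let $G$ be the event that neither $\min\mathcal B$ nor $\max\mathcal B+h$ is bad. Then $P(G)\ge3/4$, and therefore

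$$\tfrac34EK\le E[K;G]+\sqrt{2MN}.$$

On $G$, all runs between these two times have length at most $M+N\le TL^4$. Summing over $\mathcal B$ gives the bound $C\gamma n+Cn\sqrt{N/M}\le C\gamma n$. The same argument applies to negative increments, which proves (5.3).

Averaging (5.3) over starting points, we find a stretch of $N$ consecutive indices with the following property. After renumbering them $1,\dots,N$, and putting $R_i=S_N-S_i$,

$$P(|S_N|>y)+\frac1N\sum_{i=0}^N\{P(S_i>y)+P(R_i>y)\}\le C\gamma.\tag{5.4}$$

*Step 2: an inequality for triples.* Write $\hat x=\min(x^+,t)$. If $x_1+x_2+x_3=0$, then

$$x_1^{(t)}+x_2^{(t)}+x_3^{(t)}\le(\hat x_1\hat x_2+\hat x_2\hat x_3+\hat x_1\hat x_3)/t.$$

Indeed, the left side is nonpositive unless two entries, say $x_1$ and $x_2$, are positive. In that case it equals $(\hat x_1+\hat x_2-t)^+\le\hat x_1\hat x_2/t$.

Put $Q_i=-S_i$, apply the inequality to $(S_{i-1},X_i,Q_i)$, and sum over $i$:

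$$\sum_{i=1}^NX_i^{(t)}-S_N^{(t)}\le\frac1t\sum_{i=1}^N\big(\hat S_{i-1}\hat X_i+\hat X_i\hat Q_i+\hat S_{i-1}\hat Q_i\big).\tag{5.5}$$

We take expectations on $\Omega_0=\{|S_N|\le y\}$. By (5.4), Lemma 2.2 and (2.1), the left side gives at least $P(\Omega_0)Nm(t)-Ct\log L$.

On $\Omega_0$ we have $\hat S_{i-1}\le y+t\mathbf 1\{S_{i-1}>y\}$ and $\hat Q_i\le2y+t\mathbf 1\{R_i>y\}$. Also $E\hat X_i\le Ct/T$. By NA and (5.4), the first two products in (5.5) contribute at most

$$C(Ny+\gamma Nt)/T\le Ct\log L.$$

*Step 3: the third product.* If $\min(S_{i-1},Q_i)\le4y$, then $\hat S_{i-1}\hat Q_i/t\le4y|X_i^{(t)}|/t$. By (5.1), these terms contribute at most $Ct$.

For each remaining $i$, let $D_i=\{u+1,\dots,u'-1\}$ be the maximal interval containing $i-1$ and $i$ on which $S_w>2y$ for $w<i$ and $S_w<-2y$ for $w\ge i$. These intervals are disjoint. On $\Omega_0$ they lie in $[1,N-1]$. Since $S_u\le2y<S_{i-1}/2$ and $S_{u'}\ge-2y>S_i/2$,

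$$\hat S_{i-1}\le2\sum_{u<j<i}\hat X_j,\qquad\hat Q_i\le2\sum_{i<j\le u'}\hat X_j.\tag{5.6}$$

By (5.6) and NA, the terms with $|D_i|\le T/L$ contribute at most

$$\frac4t\sum_{j<j'\le j+T/L}E\hat X_j\hat X_{j'}\le\frac Ct\cdot\frac{NT}L\cdot\frac{t^2}{T^2}\le Ct,$$

where all indices lie in $[1,N]$.

Next let $2^l\le|D_i|<2^{l+1}$. For every $w\in D_i$, (5.6) gives, on $\Omega_0$,

$$\frac{\hat S_{i-1}\hat Q_i}t\le2\,\mathbf 1\{S_w>y\}\sum_{w<j\le w+2^{l+1}}\hat X_j+2\,\mathbf 1\{R_w>y\}\sum_{w-2^{l+1}<j\le w}\hat X_j.$$

The first term suffices when $w<i$, and the second when $w\ge i$. Each is a product of nondecreasing functions of disjoint sets of variables.

Average over $w\in D_i$, sum over $i$, and use NA and (5.4). The contribution of a given $l$ is at most

$$C2^{-l}\cdot\gamma N\cdot2^lt/T\le Ct\log L.$$

Only $O(\log L)$ values of $l$ occur for $T/L<|D_i|\le N$.

Collecting the estimates gives $Nm(t)\le Ct(\log L)^2$. The argument applied to $\{-X_i\}$, with the same $T$ and $t$, gives the same bound for $-Nm(t)$. Since $NH(t)\sim L$, we conclude that $|\chi_0(t)|\le C(\log L)^2/L$. Finally, $\log t$ is of order $L$, which proves the theorem. □

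**Corollary 5.1** *Let $\alpha>1/2$, $0<\beta<\min(1,1/\alpha)$ and $1/2<\theta<1$, and let $X$ have the density* (1.3). *Then $S_n/n^\alpha\xrightarrow{P}0$ for some strictly stationary NSD sequence distributed as $X$. No NA sequence distributed as $X$ satisfies* (1.1), *whatever the constants $a_n$.*

*Proof* The first assertion follows from Theorem 4.2(i) with $c=0$. By Karamata's theorem, $\chi_0(t)\sim(\log t)^{-\theta}/(1-\beta)$. So Theorem 5.1 gives the second. □

**Remark 5.1** Theorem 5.1 is only a necessary condition, and we have not determined the exact criterion for NA sequences. For NSD sequences, Theorems 3.1 and 4.1 need not match when (R) fails. When $\beta=1$, we have a criterion for nonlinear centering only in the case of Remark 4.2.

## References

Berkes I, Karatzas I, Schachermayer W (2026) Necessary and sufficient conditions for the lacunary/hereditary laws of large numbers. arXiv:2602.23124

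Bingham NH, Goldie CM, Teugels JL (1987) Regular variation. Cambridge University Press, Cambridge

Christofides TC, Vaggelatou E (2004) A connection between supermodular ordering and positive/negative association. J Multivar Anal 88:138–151

Feller W (1971) An introduction to probability theory and its applications, vol II, 2nd edn. Wiley, New York

Hu TZ (2000) Negatively superadditive dependence of random variables with applications. Chin J Appl Probab Stat 16:133–144

Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Stat 11:286–295

Kingman JFC (1962) Some inequalities for the queue GI/G/1. Biometrika 49:315–324

Koike T, Lin L, Wang R (2024) Joint mixability and notions of negative dependence. arXiv:2204.11438

Kruglov VM (2011) A generalization of weak law of large numbers. Stoch Anal Appl 29:674–683

Müller A, Scarsini M (2000) Some remarks on the supermodular order. J Multivar Anal 73:107–119

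Naderi H, Matuła P, Salehi M, Amini M (2020) On weak law of large numbers for sums of negatively superadditive dependent random variables. C R Math 358:13–21

Puccetti G, Rigo P, Wang B, Wang R (2019) Centers of probability measures without the mean. J Theor Probab 32:1482–1501. arXiv:1704.02660

Shao QM (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. J Theor Probab 13:343–356

Shen A, Zhang Y, Volodin A (2015) Applications of the Rosenthal-type inequality for negatively superadditive dependent random variables. Metrika 78:295–311

Thành LV (2023) On a new concept of stochastic domination and the laws of large numbers. TEST 32:74–106. arXiv:2207.06715

Wang B, Wang R (2015) Extreme negative dependence and risk aggregation. J Multivar Anal 136:12–25
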